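# Ten bands identify a light-tailed latent density in every dimension: the limits of sparse Bayesian multidimensional scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Bayesian multidimensional scaling (sBMDS) keeps $B$ diagonals (bands) or $L$ columns (landmarks) of the dissimilarity matrix of $N$ objects. Its consistency theory requires $B$ or $L$ to grow with $N$, and Sheth, Smith and Holbrook ask whether some form of posterior consistency is compatible with linear cost. We study this question for the shape of the latent point cloud, meaning the configuration up to isometry and relabeling, when the locations are i.i.d. from an unknown distribution on $\mathbb R^D$. We prove that ten bands determine this distribution up to isometry in every dimension, provided that it has an exponential moment and its support lies in no algebraic hypersurface. Every light-tailed density qualifies, whatever its symmetries. For such distributions on a fixed ball, and a prior with full support, the ten-band posterior is consistent for the shape, and its likelihood costs $\mathcal O(N)$ operations. We also prove two lower bounds. Without the support condition, the number of bands needed is of exact order $D$. With $D$ or fewer landmarks, no method is consistent even over mixtures of two uniform balls.

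## 1 Introduction

Multidimensional scaling represents $N$ objects by points of $\mathbb R^D$ whose distances reproduce observed dissimilarities (Torgerson, 1952). Its Bayesian version, BMDS, treats the points as latent variables (Oh and Raftery, 2001). One can then give them a population distribution and learn that distribution too, as Oh and Raftery (2007) do for clustering. Features such as the sizes, shapes and separations of clusters depend only on this distribution up to isometry.

The BMDS likelihood has $\binom N2$ terms. Sheth et al. (2024) reduce this number to $\mathcal O(NB)$ by keeping $B$ bands (B-sBMDS), or to $\mathcal O(NL)$ by keeping $L$ landmarks (L-sBMDS). Their consistency theorem treats $D=1$ and needs the number of couplings per object to grow faster than $\log^2N$. Their experiments suggest using about $D\sqrt N$ bands. They close by asking whether linear cost is compatible with posterior consistency, and how consistency ought to be measured. Sheth et al. (2026) develop a Barnes–Hut approximation with cost $\mathcal O(N\log N)$, which is consistent in fixed dimension when its pairwise approximation error tends to zero.

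With a bounded number of bands, each object enters only a bounded number of noisy measurements, so we do not try to locate individual objects. We ask instead for the shape of the point cloud. Once $B$ exceeds $D$, trilateration suggests that the shape is identifiable. When $B<D$, even noiseless data leave the configuration flexible, since each point can move on a sphere determined by its $B$ predecessors. We show that ten bands nevertheless suffice for every light-tailed density, however large $D$ is.

The identifiability results that we know use all distances, or assume genericity, or use patterns of distances whose width grows with $D$. Gromov (1999) recovers a metric measure space from the laws of all its finite distance matrices. The law of a single distance determines generic finite configurations (Boutin and Kemper, 2004) and generic mixtures of standard Gaussians (Boutin et al., 2021), but fails in general; see Mémoli and Needham (2022). For arbitrary finite clouds, Delle Rose et al. (2023) prove that the Weisfeiler–Leman test of order $D-1$ is complete, and that order two fails in $\mathbb R^6$. The test of order $k$ corresponds to patterns of treewidth at most $k$ (Dell et al., 2018), which include the pattern of $k$ bands. The closest algebraic work is that of Mendes and Radeschi (2020), whose general theorem on the invariants of $k$ vectors requires $k\ge D$. Our proof also shows that $k\ge9$ is enough there.

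Section 2 states the ten-band theorem and deduces posterior consistency for compactly supported distributions. Section 3 gives the lower bounds for degenerate distributions and for landmarks. Section 4 discusses limitations, and the appendices contain the proofs.

## 2 Methods

### 2.1 BMDS with an unknown latent distribution

Let $\mu$ be a probability distribution on $\mathbb R^D$. We use the truncated normal model

$$
x_1,\dots,x_N\overset{\text{i.i.d.}}{\sim}\mu,\qquad \delta_{nn'}\mid x_1,\dots,x_N\ \sim\ N_{(0,\infty)}\big(|x_n-x_{n'}|,\sigma^2\big), \tag{1}
$$

with conditionally independent dissimilarities. B-sBMDS retains the pairs with $0<n'-n\le B$. L-sBMDS retains the pairs with $n\le L$ and $n'>n$. Both $\mu$ and $\sigma$ are unknown.

### 2.2 Band laws and identifiability

The *$B$-band law* of $\mu$ is the law of the array $(|x_n-x_{n'}|)_{0<n'-n\le B}$ for an infinite i.i.d. sample from $\mu$. Two distributions are *congruent* if an isometry of $\mathbb R^D$ carries one to the other. We say that *$B$ bands identify $\mu$* if every distribution on $\mathbb R^D$ with the same $B$-band law is congruent to $\mu$. The competing distribution is unrestricted.

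**Assumption 1.**

1. For some $\varepsilon>0$, $\int e^{\varepsilon|x|}\,\mu(dx)<\infty$.
2. No nonzero polynomial vanishes on the support of $\mu$.

**Remark 1.** Part 2 holds whenever $\mu$ has a nonzero absolutely continuous component. Thus Assumption 1 covers all compactly supported densities and all finite mixtures of nondegenerate Gaussians. It allows repeated covariance eigenvalues and continuous groups of symmetries.

**Theorem 1.** *For every $D$, ten bands identify every distribution on $\mathbb R^D$ that satisfies Assumption 1.*

*Proof.* See Appendix A. ∎

The proof has two parts. First, the band law determines the joint distribution of certain contractions of the moment tensors of $\mu$ with seven vectors. Second, these contractions determine the moment tensors up to an orthogonal map. The second part is easy when seven generic vectors generate all of $\mathbb R^D$ under the tensors. The main work is to show that the directions they fail to generate carry no information beyond second order.

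### 2.3 Posterior consistency

Fix a closed ball $\mathcal K\subset\mathbb R^D$ and numbers $0<\sigma_-\le\sigma_+$. Let $\Theta$ be the set of pairs $\theta=(\mu,\sigma)$ with $\mu(\mathcal K)=1$ and $\sigma\in[\sigma_-,\sigma_+]$. It is compact when distributions are given the Wasserstein metric $W_1$. Let $\Pi$ be a prior on $\Theta$. We measure differences of shape by

$$
\rho(\mu,\nu)=\inf_g W_1(\mu,g\nu),
$$

where $g$ ranges over the isometries of $\mathbb R^D$.

**Theorem 2.** *Fix $D$ and $B$. Generate data from (1) with parameter $(\mu_0,\sigma_0)$ in the support of $\Pi$, and suppose that $B$ bands identify $\mu_0$. Let $(\tilde\mu,\tilde\sigma,\tilde x_1,\dots,\tilde x_N)$ be a draw from the B-sBMDS posterior. Then, in probability as $N\to\infty$,*

$$
\rho(\tilde\mu,\mu_0)\to0,\qquad \tilde\sigma\to\sigma_0,\qquad \inf_{g,\pi}\frac1N\sum_{n=1}^N\big|x_n-g\tilde x_{\pi(n)}\big|\to0,
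$$

*where $\pi$ ranges over permutations. In particular, if $\Pi$ has full support, this holds with $B=10$ for every $\mu_0$ with a density on $\mathcal K$.*

*Proof.* See Appendix B. ∎

For example, one obtains full support from a Dirichlet process with uniform base measure on $\mathcal K$ and an independent uniform prior on $\sigma$. The ten-band likelihood has fewer than $10N$ terms, chosen without looking at the data.

## 3 Results

We now show that Theorem 1 fails without its support condition, and that it has no counterpart for landmarks.

### 3.1 Sensitivity to the support condition

**Theorem 3.**

1. *There is an absolute constant $c>0$ such that, for all sufficiently large $D$, two non-congruent finitely supported distributions on $\mathbb R^D$ have the same $\lfloor cD\rfloor$-band law.*
2. *For every $D$, $D+2$ bands identify every distribution on $\mathbb R^D$.*

*Proof.* See Appendix C. ∎

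Part 1 is a Euclidean version of the parity construction of Cai et al. (1992). Part 2 combines trilateration with Gromov's theorem.

**Remark 2.** Part 1 also limits what can be proved for densities. Rescale the two distributions into the interior of $\mathcal K$ and convolve them with the uniform distribution on a ball of radius $\eta$. For fixed $N$ and $B\le cD$, the total variation distance between their noisy data laws tends to zero with $\eta$. Their $\rho$-distance stays bounded below. Hence the minimax risk over all densities on $\mathcal K$ does not tend to zero. Ten bands give consistency at each density, but uniform consistency needs more than $cD$ bands.

### 3.2 Bands versus landmarks

Let $\nu_z$ be uniform on the unit ball centered at $z$, and put $\mu_z=\frac12\nu_0+\frac12\nu_z$. The separation $|z|$ is a feature of the shape, since $\mathbb E|x_1-x_2|^2$ equals $|z|^2/2$ plus a constant.

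**Theorem 4.** *If $L\le D$, no sequence of estimators based on the L-sBMDS data is consistent for $|z|$ under every $\mu_z$ with $|z|\le1$. This holds even for noiseless distances.*

*Proof.* See Appendix C. ∎

The ten-band posterior is consistent on this whole family when $\mathcal K$ contains the supports and $\Pi$ has full support. Sheth et al. (2024) find landmarks more efficient than bands for estimating individual distances in well-specified models. For consistent recovery of the shape in high dimension, the comparison is reversed.

## 4 Discussion

Linear cost and posterior consistency are compatible when consistency refers to the shape of the latent cloud. The number of bands needed to identify the shape is at most ten under Assumption 1, and is of order $D$ in the worst case. More than $D$ landmarks are needed even for simple densities.

We do not claim that ten is the smallest possible constant. Theorem 2 gives no contraction rate, and Remark 2 shows that a rate for ten bands in high dimension must depend on further properties of $\mu_0$. Linear cost refers to one evaluation of the likelihood or its gradient; we do not bound the mixing time of any sampler. Finally, the theorems assume i.i.d. locations. It would be useful to extend them to the tree-structured priors used in phylogeography.

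## Appendix A. Proof of Theorem 1

Write $V=\mathbb R^D$. We identify linear forms with vectors and bilinear forms with matrices. All projections are orthogonal.

### A.1 Expressions and Horizontal Curves

A *family* is a sequence $(f_\alpha)$ of homogeneous polynomials on $V$, possibly zero, of prescribed degrees $j_\alpha\ge1$. Let $M_\alpha$ be the symmetric $j_\alpha$-linear form with $M_\alpha(x,\dots,x)=f_\alpha(x)$.

- A *vector expression* is a formula built from vector variables $x_1,x_2,\dots$ by real linear combinations and the operations $M_\alpha(v_1,\dots,v_{j_\alpha-1},\cdot)$.
- A *matrix expression* is built by linear combinations and products from $I$ and the matrices $M_\alpha(v_1,\dots,v_{j_\alpha-2},\cdot,\cdot)$, where the $v_i$ are vector expressions.
- An *invariant* is a formula $\langle v,w\rangle$ or $\operatorname{tr}a$, for vector expressions $v,w$ or a matrix expression $a$.

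By induction, $av$ is a vector expression, while $a^\top$ and the Jacobians $\partial v/\partial x_i$ are matrix expressions. The resulting formulas do not depend on the family.

Until Section A.4 we use seven variables. For $x\in V^7$, put

$$
W(x)=\{v(x):v\text{ a vector expression}\},\qquad T(x)=W(x)^\perp .
$$

Every $a(x)$ and its transpose preserve $W(x)$, so they also preserve $T(x)$. Let $\Omega$ be the set where $\dim W(x)$ is maximal. It is the complement of a proper algebraic set, and the projection $P(x)$ onto $T(x)$ is smooth on it.

Call a curve $y$ in $\Omega$ *horizontal* if $\dot y\in T(y)^7$. Every $\xi\in T(x)^7$ is the initial velocity of a horizontal curve from $x\in\Omega$, obtained by solving $\dot y_i=P(y)\xi_i$. We write $\partial_\xi$ for the directional derivative.

**Lemma 1.** *Let $x\in\Omega$ and $\xi\in T(x)^7$.*

1. *Each $\langle v,w\rangle$ is constant on horizontal curves. In particular, $v(x)=0$ implies $\partial_\xi v(x)=0$.*
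2. *Let $a,e,e'$ be matrix expressions not involving $x_7$. If $ae=0$ and $e'a=0$ at $x$, then $e'(\partial_\xi a)e=0$ at $x$.*

*Proof.* On a horizontal curve, $\dot v=\sum_i(\partial v/\partial x_i)\dot y_i$ lies in $T(y)$ and is orthogonal to $w(y)$. The same holds with $v$ and $w$ exchanged, which proves part 1.

Put $b=ae$, and let $y$ lie on a horizontal curve from $x$. By part 1, $(bv)(y)=0$ for every $v$, so $b(y)$ vanishes on $W(y)$. In particular the expression $bx_7$ vanishes at $y$. Apply part 1 at $y$ in the direction $(0,\dots,0,t)$, where $t\in T(y)$. This gives $b(y)t=0$. So $b$ vanishes along the curve, and $(\partial_\xi a)e+a\,\partial_\xi e=0$ at $x$. Multiply on the left by $e'$. ∎

### A.2 Vanishing of Third Derivatives

The next lemma is the reason why the number of bands does not depend on $D$.

**Lemma 2.** *If $x\in\Omega$ and $j_\alpha\ge3$, then*

$$
M_\alpha(w_1,\dots,w_{j_\alpha-3},t_1,t_2,t_3)=0\qquad\text{for all }w_i\in W(x),\ t_i\in T(x).
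$$

*Proof.* Write $T=T(x)$, and evaluate all expressions and derivatives at $x$. Define

$$
c=M_\alpha(x_6,\dots,x_6,\cdot,\cdot,\cdot),\qquad C(v)=c(v,\cdot,\cdot).
$$

It suffices to show that $c$ vanishes on $T^3$ for every $x\in\Omega$. Indeed, replace $x_6$ by a nearby $w\in W(x)$. The new tuple $\tilde x$ lies in $\Omega$ and satisfies $W(\tilde x)\subset W(x)$, so $T(\tilde x)=T$. Thus $M_\alpha(w,\dots,w,t_1,t_2,t_3)=0$ for $w$ in an open subset of $W(x)$, and polarization gives the lemma.

Suppose that $c\neq0$ on $T^3$. We argue by descent. A *frame* consists of

- a subspace $E\subset\{\xi\in T^7:\xi_6=0\}$,
- matrix expressions $p_1,p_2,p_3$, and
- lists $Y_1,Y_2,Y_3$ of vector expressions, of lengths $r_1,r_2,r_3$.

None of these expressions may involve $x_7$, and we require the following.

**(F1)** The $p_i$ are mutually orthogonal projections at $x$, and $\partial_\xi p_i=0$ for $\xi\in E$.

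**(F2)** The form $c$ is nonzero on $p_1T\times p_2T\times p_3T$.

**(F3)** The map $\xi\mapsto(\partial_\xi Y_1,\partial_\xi Y_2,\partial_\xi Y_3)$ sends $E$ onto $(p_1T)^{r_1}\times(p_2T)^{r_2}\times(p_3T)^{r_3}$.

**(F4)** Each $r_i\ge1$, any two of them sum to at least $4$, and $r_1+r_2+r_3\ge13$.

The lists record vectors that can still be moved freely. Each step of the descent freezes a few of them to split a subspace, and the splitting supplies at least as many new ones.

*A frame exists.* Let $H=C(x_6)$. Its spectral projection $p_\lambda$ at $x$ is the value of a polynomial in $H$, which we regard as an expression with constant coefficients. We treat all spectral projections below in this way. Apply Lemma 1(2) with $a=H-\lambda I$ and $e=e'=p_\lambda$, moving only $x_6$, in the direction $t\in T$. Since $\partial_\xi H=(j_\alpha-2)C(t)$, we get $p_\lambda C(t)p_\lambda=0$.

Choose spectral projections $p_1,p_2,p_3$ of $H$ satisfying (F2). They are pairwise distinct, by the last identity and the symmetry of $c$. Take $E=\{\xi\in T^7:\xi_6=0\}$ and $Y_i=(p_ix_1,\dots,p_ix_5)$. This is a frame with lengths $(5,5,5)$.

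*Setting up the descent.* Choose a frame for which $p_1+p_2+p_3$ has the smallest rank. By (F4) we may assume $r_1\ge5$. Put $r=r_2+r_3\ge4$. Let $y_1,\dots,y_4$ be the first four entries of $Y_1$, and set $A_i=p_3C(y_i)p_2$. For $\xi\in E$,

$$
\partial_\xi A_i=p_3\,C(\partial_\xi y_i)\,p_2. \tag{2}
$$

Let $E_m=\{\xi\in E:\partial_\xi y_1=\dots=\partial_\xi y_m=0\}$, and let $Y_1^{(m)}$ be $Y_1$ without its first $m$ entries. Then (F3) holds for $E_m$ and the lists $Y_1^{(m)},Y_2,Y_3$. Every polynomial $b$ in $p_2,p_3$ and $A_i,A_i^\top$ with $i\le m$ has zero derivative along $E_m$. For such $b$ and $\xi\in E_m$ we therefore have $\partial_\xi(bv)=b\,\partial_\xi v$.

Choose a spectral projection $e$ of $A_1^\top A_1$ on $p_2V$, with eigenvalue $\lambda$, and a spectral projection $e'$ of $A_1A_1^\top$ on $p_3V$, with eigenvalue $\lambda'$, so that

$$
c\ne0\quad\text{on }p_1T\times eT\times e'T. \tag{3}
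$$

*Case 1: $\lambda=\lambda'=0$.* Then $A_1e=0$ and $e'A_1=0$. Lemma 1(2), equation (2) and (F3) give $e'C(t)e=0$ for all $t\in p_1T$. This contradicts (3).

*Case 2: $\lambda\ne\lambda'$.* Exchanging the indices 2 and 3 if necessary, assume $\lambda\neq0$. The spectral projection $e''$ of $A_1A_1^\top$ for $\lambda$ is nonzero and orthogonal to $e'$. The matrix $eA_1^\top=A_1^\top e''$ maps $e''T$ onto $eT$. So $t\mapsto(eA_1^\top t,\,e't)$ maps $p_3T$ onto $eT\times e'T$.

It follows that $E_1$, the projections $(p_1,e,e')$ and the lists

$$
Y_1^{(1)},\qquad (eY_2,\ eA_1^\top Y_3),\qquad e'Y_3
$$

satisfy (F1)–(F3). Their lengths $(r_1-1,\,r,\,r_3)$ satisfy (F4). The rank is smaller because $e'\ne p_3$, a contradiction.

*Case 3: $\lambda=\lambda'>0$.* Put $u=\lambda^{-1/2}A_1e$, so that $u^\top u=e$ and $uu^\top=e'$. The list $Z=(eY_2,\,u^\top Y_3)$ has length $r$, and $\xi\mapsto(\partial_\xi Y_1^{(4)},\partial_\xi Z)$ maps $E_4$ onto $(p_1T)^{r_1-4}\times(eT)^r$.

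Set $J_i=u^\top A_ie$ for $i=2,3,4$. Let $\mathcal A$ be the algebra generated by the values of $e$, the $J_i$ and their transposes. We represent its elements by polynomials in these expressions, so that they have zero derivative along $E_4$.

Write $e$ as a sum of mutually orthogonal minimal projections of $\mathcal A$. If $g$ is one of them, every symmetric element of $g\mathcal Ag$ is a multiple of $g$, since its spectral projections on $gV$ lie in $\mathcal A$. Thus

$$
ww^\top\text{ is a positive multiple of }g\text{ for every nonzero }w\in g\mathcal A. \tag{4}
$$

By (3), there are summands $g,g'$ with

$$
c\neq0\quad\text{on }p_1T\times gT\times ug'T. \tag{5}
$$

Suppose first that there are a summand $g''\neq g$ and a nonzero $w\in g'\mathcal Ag''$. This holds whenever $g'\ne g$, with $w=g''=g'$. By (4), $w$ maps $g''T$ onto $g'T$. So $t\mapsto(gt,\,uwt)$ maps $eT$ onto $gT\times ug'T$. Hence $E_4$, the projections $(p_1,\,g,\,ug'u^\top)$ and the lists

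$$
Y_1^{(4)},\qquad gZ,\qquad uwZ
$$

satisfy (F1)–(F3). Their lengths $(r_1-4,\,r,\,r)$ satisfy (F4), because $r_1\ge5$ and $r\ge4$. The rank is smaller because $g\ne e$, a contradiction.

Otherwise $g'=g$, and $g\mathcal Ag''=0=g''\mathcal Ag$ for all other summands $g''$. Then $g$ commutes with $\mathcal A$, and $g\mathcal A$ is a division algebra by (4). Starting from $\mathbb Rg$, adjoin $gJ_2$, $gJ_3$ and $gJ_4$ in turn. Each resulting subalgebra is a real division algebra, so it has dimension $1$, $2$ or $4$ by Frobenius' theorem. One of the three steps therefore adds nothing.

So for some $m\in\{2,3,4\}$, there is a polynomial $q$ in $e$ and the $J_i$ with $2\le i<m$ such that

$$
g(J_m-q)=(J_m-q)g=0 .
$$

Along $E_{m-1}$, the expressions $u$, $e$ and $q$ have zero derivative, while $\partial_\xi y_m$ ranges over $p_1T$. Lemma 1(2) and (2) give $gu^\top C(t)g=0$ for all $t\in p_1T$. This contradicts (5). ∎

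### A.3 Rigidity

We use primes for evaluation in a second family $(f'_\alpha)$ with the same degrees. The transport argument below is modeled on the theory of submanifolds with parallel second fundamental form (Ferus, 1980).

We need the real form of Specht's criterion (Procesi, 1976). It states that two finite tuples of real square matrices of the same size are simultaneously orthogonally similar if all corresponding words in the matrices and their transposes have equal traces.

**Lemma 3.** *Let $x\in\Omega$ and $x'\in\Omega'$, and suppose that every invariant takes the same value at $x$ and at $x'$ in the respective families. Then there is an orthogonal $Q$ such that*

$$
Qv(x)=v'(x'),\qquad Qa(x)=a'(x')Q \tag{6}
$$

*for all vector and matrix expressions. Every such $Q$ satisfies $f'_\alpha\circ Q=f_\alpha$ for all $\alpha$.*

*Proof.* Equality of inner products makes $v(x)\mapsto v'(x')$ a well-defined isometry $W(x)\to W'(x')$. It intertwines the matrix expressions, so their traces agree on these subspaces. Their traces therefore also agree on $T(x)$ and $T'(x')$. Apply Specht's criterion to a finite spanning set of the pairs of restrictions to these complements. This extends the isometry to a $Q$ satisfying (6).

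Given such a $Q$, transform the second family so that $Q=I$. Then $x=x'$, and all expressions have equal values at $x$. Write $W=W(x)$ and $T=T(x)$. The identity

$$
f_\alpha(v)=\langle M_\alpha(v,\dots,v,\cdot),v\rangle \tag{7}
$$

shows that $f_\alpha=f'_\alpha$ on $W$. We extend this equality to $V$ in three steps.

*Step 1: horizontal derivatives are infinitesimal rotations.* For $y\in\Omega$ and $\eta\in T(y)^7$, define a matrix $X$ by

$$
Xv(y)=\partial_\eta v(y)=\sum_i\frac{\partial v}{\partial x_i}(y)\,\eta_i,\qquad X|_{T(y)}=0. \tag{8}
$$

It is well defined by Lemma 1(1), and its range lies in $T(y)$. Put $S(y,\eta)=X-X^\top$. This skew matrix is linear in $\eta$, and a local basis of vector expressions shows that it is smooth in $(y,\eta)$. We claim that, at $y$,

$$
\partial_\eta v=Sv,\qquad \partial_\eta a=Sa-aS. \tag{9}
$$

The first identity is immediate. By the product rule, it suffices to prove the second for $a=M_\alpha(v_1,\dots,v_{j_\alpha-2},\cdot,\cdot)$. The matrix $b=\partial_\eta a-(Sa-aS)$ is symmetric. Applying the first identity to $v$ and to $av$ shows that $b$ vanishes on $W(y)$. With $P=P(y)$, Lemma 2 gives $P(\partial_\eta a)P=0$. Also $P(Sa-aS)P=0$, because $PSP=0$ and $a$ commutes with $P$. Hence $b=0$.

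*Step 2: integration.* Fix $\xi\in T^7$ and write $S_\xi=S(x,\xi)$. For small $s$, solve

$$
\dot y_i=P(y)U\xi_i,\qquad \dot U=S(y,\dot y)\,U,\qquad y(0)=x,\quad U(0)=I .
$$

The curve $y$ is horizontal and $U$ is orthogonal. By (9), $U^\top v(y)$ and $U^\top a(y)U$ are constant. Therefore $T(y)=UT$ and $\dot y_i=U\xi_i$. Since the Jacobians in (8) are matrix expressions, we obtain $S(y,\dot y)=US_\xi U^\top$. Thus $U(s)=e^{sS_\xi}$. By (7) and Lemma 1(1),

$$
f_\alpha(e^{sS_\xi}w)=f_\alpha(w)\qquad(w\in W) \tag{10}
$$

for small $s$, and then for all $s$ by analyticity.

*Step 3: comparison.* By (8), both families have the same $S_\xi$. So (10) shows that $f_\alpha=f'_\alpha$ on the image of

$$
W\times T\to V,\qquad (w,t)\mapsto\exp\big(S_{(t,0,\dots,0)}\big)\,w .
$$

Since $S_\xi x_1=\xi_1$, the derivative of this map at $(x_1,0)$ is $(w,t)\mapsto w+t$. The image therefore contains an open set, and the polynomials coincide. ∎

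### A.4 Reading Invariants from Ten Bands

Let $\mu$ satisfy Assumption 1, and let $\mu'$ have the same ten-band law. The distance $|x_1-x_2|$ has the same law under both, so $\mu'$ also has all moments. Translate both distributions to have mean zero. For a polynomial $p$ on $V$ and $d\ge0$, put

$$
G_dp(x)=\int|x-z|^{2d}p(z)\,\mu(dz),\qquad h_d=G_d1 .
$$

Define $G'_d$ and $h'_d$ from $\mu'$. Our two families consist of the homogeneous components of positive degree of the $h_d$ and of the $h'_d$.

Let $\mathcal P_d$ be the span of the translates of $|x|^{2d}$. It is finite-dimensional, is closed under differentiation, and contains the range of $G_d$. Writing $\Delta$ for the Laplacian, we have

$$
\Delta|x|^{2d}=\gamma_d|x|^{2d-2},\qquad \gamma_d=2d(2d+D-2),
$$

so $\mathcal P_{d-1}\subset\mathcal P_d$. For a coordinate $x^{(l)}$,

$$
x^{(l)}|x-z|^{2d}=z^{(l)}|x-z|^{2d}+\frac1{2d+2}\frac{\partial}{\partial x^{(l)}}|x-z|^{2d+2}\in\mathcal P_{d+1}.
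$$

Hence every polynomial lies in some $\mathcal P_d$.

Now consider pairs $(p,p')$ of polynomials on $V^{10}$. Let $\mathcal R$ be the smallest linear space of pairs that contains $(1,1)$ and is closed under two moves:

1. multiplying both entries by $|x_i-x_j|^2$;
2. applying $G_{d_1}\otimes\dots\otimes G_{d_{10}}$ to $p$ and $G'_{d_1}\otimes\dots\otimes G'_{d_{10}}$ to $p'$.

Then

$$
\int p\,d\mu^{\otimes10}=\int p'\,d\mu'^{\otimes10}\qquad\text{for all }(p,p')\in\mathcal R. \tag{11}
$$

To see this, expand a sequence of moves as an integral over i.i.d. points. Give index $10s+i$ to the $i$th variable after $s$ moves of the second kind. The integrand is a product of squared distances between points whose indices differ by at most ten. In particular, any pair of constants in $\mathcal R$ has equal entries.

The second move acts on all ten variables at once. The next lemma uses Assumption 1(2) to act on one variable and leave the others alone. Let $\Delta_i$ be the Laplacian in $x_i$. Let $\mathcal I_i$ integrate out $x_i$, against $\mu$ in the first entry and $\mu'$ in the second.

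**Lemma 4.** *The space $\mathcal R$ is closed under $\Delta_i$ and $\mathcal I_i$.*

*Proof.* Fix $d\ge1$. If $p\in\mathcal P_d$ and $G_dp=0$, then $p$ is orthogonal in $L^2(\mu)$ to all of $\mathcal P_d$. So $p$ vanishes on the support of $\mu$, and $p=0$. Thus $G_d$ is invertible on $\mathcal P_d$.

For $m\ge3$, the trace of $G_d^m$ on $\mathcal P_d$ is the expected product of $|x_n-x_{n'}|^{2d}$ around a cycle of $m$ sample points. The cycle $1,3,5,\dots,6,4,2$ uses only two bands, so these traces agree for $G_d$ and $G'_d$. The two operators therefore have the same nonzero eigenvalues, with multiplicity, and $G_d'$ is also invertible on $\mathcal P_d$.

Work on $\mathcal P_d^{\otimes10}$ and put $\mathbf G=G_d^{\otimes10}$. By the Cayley–Hamilton theorem for $\mathbf G\oplus\mathbf G'$, a single polynomial gives the inverses of both $\mathbf G$ and $\mathbf G'$. Let $\mathbf G_{i,m}$ be $\mathbf G$ with its $i$th factor replaced by $G_m$. Then

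$$
\Delta_i=\gamma_d\,\mathbf G_{i,d-1}\mathbf G^{-1},\qquad \kappa\,\mathcal I_i=\mathbf G_{i,0}\mathbf G^{-2}\mathbf G_{i,0},
$$

where self-adjointness gives $\kappa=\int G_d^{-2}1\,d\mu=\int(G_d^{-1}1)^2\,d\mu>0$. The same identities hold for $\mu'$, with a constant $\kappa'$. Applying the second to $(1,1)$ shows that $(\kappa,\kappa')\in\mathcal R$, so $\kappa=\kappa'$. Both entries of any pair lie in $\mathcal P_d^{\otimes10}$ for large $d$, and the lemma follows. ∎

Expressions can be nested arbitrarily deeply, but only ten variables are available. We handle the nesting with commutators, in the spirit of Ben-Or and Cleve (1992).

**Lemma 5.** *Let $p$ be a product of invariants in $x_1,\dots,x_7$, and let $p'$ be the same product for the second family. Then $(p,p')\in\mathcal R$.*

*Proof.* Let $\mathcal R_0$ consist of the pairs in $\mathcal R$ that do not depend on $x_{10}$. Call a pair of polynomials in $x_1,\dots,x_9$ a *multiplier* if entrywise multiplication by it preserves $\mathcal R_0$. We name pairs by their first entries.

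Multipliers form an algebra. For $i\le9$, this algebra is closed under $\Gamma_i(g,h)=\langle\nabla_ig,\nabla_ih\rangle$, by Lemma 4 and the identity

$$
2\Gamma_i(g,h)\,p=\Delta_i(ghp)-g\Delta_i(hp)-h\Delta_i(gp)+gh\Delta_ip. \tag{12}
$$

It contains $h_d(x_i)$, because $h_d(x_i)\,p=\mathcal I_{10}\big(|x_i-x_{10}|^{2d}p\big)$ on $\mathcal R_0$.

Now $h_1(x)=|x|^2+\frac12\mathbb E|x_1-x_2|^2$, and the constant is the same for $\mu$ and $\mu'$. So $|x_i|^2$, and hence $\langle x_i,x_j\rangle$, are multipliers. The operator $\frac12\Gamma_i(|x_i|^2,\cdot)$ multiplies a homogeneous polynomial in $x_i$ by its degree. Therefore every homogeneous component of $h_d(x_i)$ is a multiplier. In particular, $h_d$ and $h'_d$ have the same constant term.

We claim that $\langle v,x_9\rangle$ is a multiplier for every vector expression $v$ in $x_1,\dots,x_8$. This holds for the variables and is preserved by linear combinations. The operator $\Gamma_9(\langle v,x_9\rangle,\cdot)$ differentiates with respect to $x_9$ in the direction $v$. Applying it to $f_\alpha(x_9)$ for $v_1,\dots,v_{j_\alpha-1}$ in turn produces

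$$
j_\alpha!\,M_\alpha(v_1,\dots,v_{j_\alpha-1},x_9),
$$

which proves the claim by induction.

Hence $\langle v,w\rangle=\Gamma_9(\langle v,x_9\rangle,\langle w,x_9\rangle)$ is a multiplier for expressions in $x_1,\dots,x_8$. Finally, if $a$ and $p$ involve only $x_1,\dots,x_7$, then

$$
2(\operatorname{tr}a)\,p=\Delta_8\big(\langle ax_8,x_8\rangle\,p\big).
$$

Starting from $(1,1)$, we can therefore multiply by the invariants one at a time and remain in $\mathcal R_0$. ∎

### A.5 Completing the Proof

List as $I_1,I_2,\dots$ the countably many invariants in seven variables that are built without linear combinations. They span all invariants, and each is homogeneous of a degree determined by its formula.

Let $p$ be a product of the $I_l$. Its average over the unit ball of $V^7$ is zero if its degree is odd. If the degree is $2m$, Pizzetti's formula expresses the average as $(\Delta_1+\dots+\Delta_7)^mp$ times a constant depending only on $m$ and $D$. By Lemmas 4 and 5 and equation (11), $p$ and $p'$ have the same average.

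Under the uniform distribution on this ball, the sequences $(I_l)$ and $(I'_l)$ thus have equal mixed moments. Each coordinate is bounded, so the sequences have the same law on $\mathbb R^{\mathbb N}$. The supports of these laws are the images of the closed ball under the two continuous maps, so the images coincide.

The invariants determine $\dim W$ through Gram determinants, and both $\Omega$ and $\Omega'$ meet the ball. So the two maximal dimensions agree, and there are $x\in\Omega$ and $x'\in\Omega'$ with equal invariants.

Lemma 3 and the equality of constant terms give an orthogonal $Q$ with $h'_d\circ Q=h_d$ for all $d$. This says that $\mu$ and $Q^{-1}\mu'$ give the same integral to every element of every $\mathcal P_d$, and hence to every polynomial. A distribution with an exponential moment is determined by its moments. Therefore $\mu'=Q\mu$. ∎

### A.6 Extending the Argument to Vector Invariants

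Let $G\subset O(D)$ be a compact group that is maximal among the subgroups with the same orbits. Let $A=\mathbb R[V]^G$. The algebra $A^{(k)}$ of *generalized polarizations* is the smallest subalgebra of $\mathbb R[V^k]$ that is closed under the Laplacian and contains all $f(x_1)$ with $f\in A$ and all $\langle x_i,x_j\rangle$.

Mendes and Radeschi (2020, Theorem E) prove that $A^{(k)}=\mathbb R[V^k]^G$ for $k\geq2$ if $k\ge D$ or if the identity component of $G$ is a torus. Their Question 1 asks whether these conditions can be dropped. We can drop them when $k\geq9$.

**Corollary 1.** *For every such $G$ and every $k\ge9$, $A^{(k)}=\mathbb R[V^k]^G$.*

*Proof.* Their Theorem 16 shows that it suffices to find a nonempty open union of common level sets of $A^{(k)}$ on which $A^{(k)}$ separates orbits.

Take as the family a set of homogeneous generators of $A$. The algebra $A^{(k)}$ is closed under $\Delta_i=\frac18[\Delta,[\Delta,|x_i|^2]]$, and hence under $\Gamma_i$ by (12). For $i\ne1$, repeated use of $\Gamma_1(\langle x_1,x_i\rangle,\cdot)$ shows that it contains $f_\alpha(x_i)$. The calculations in Lemma 5 now show that it contains all invariants in $x_1,\dots,x_7$. For expressions $v,a$ in these variables and $i,j\ge8$, they also show that it contains $\langle v,x_i\rangle$ and $\langle ax_i,x_j\rangle$.

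So $\Omega\times V^{k-7}$ is a union of level sets. For two tuples in one such level set, construct $Q$ as in Lemma 3, after enlarging $W(x)$ by the vectors $a(x)x_i$ with $i\ge8$. Then $Q$ maps one tuple to the other and satisfies (6), so it preserves every element of $A$. It therefore preserves every $G$-orbit in $V$, and $Q\in G$ by maximality. ∎

## Appendix B. Proof of Theorem 2

The argument follows the testing approach of Schwartz (1965). Write $P_\theta$ for the law of the retained noisy dissimilarities, and put $\theta_0=(\mu_0,\sigma_0)$.

### B.1 Removing the Noise

Latent distances are bounded, so the marginal density $q$ of $\delta_{12}$ satisfies $t^{-2}\log q(t)\to-1/(2\sigma^2)$ as $t\to\infty$. This determines $\sigma$.

Let $\Phi$ be the standard normal distribution function. For $m$ retained pairs with latent distances $s_1,\dots,s_m$, the joint density of the observations at $t\in(0,\infty)^m$ is

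$$
\frac{e^{-|t|^2/(2\sigma^2)}}{(2\pi\sigma^2)^{m/2}}\ \mathbb E\left[e^{\langle t,s\rangle/\sigma^2}\prod_{i=1}^m\frac{e^{-s_i^2/(2\sigma^2)}}{\Phi(s_i/\sigma)}\right].
$$

This gives, on an open set, the Laplace transform of the law of $s$ multiplied by a known positive weight. It therefore determines the law of $s$. So if $P_\theta=P_{\theta_0}$ for every $N$, then $\sigma=\sigma_0$ and $\mu$ is congruent to $\mu_0$.

Fix $\varepsilon>0$. The set

$$
F=\{\theta\in\Theta:\rho(\mu,\mu_0)+|\sigma-\sigma_0|\ge\varepsilon\}
$$

is compact. Also $\theta\mapsto\mathbb E_\theta\psi$ is continuous for every bounded continuous function $\psi$ of finitely many retained entries. Hence there are finitely many such functions $\psi_l$, and $\eta>0$, with

$$
\max_l|\mathbb E_\theta\psi_l-\mathbb E_{\theta_0}\psi_l|>2\eta\qquad(\theta\in F). \tag{13}
$$

### B.2 Completing the Proof

Split the objects into consecutive blocks of a fixed length that is large enough for all the $\psi_l$. Let $\hat\psi_l$ be the average of $\psi_l$ over the blocks. Let $\tilde\mu_N$ be the empirical distribution of the $\tilde x_n$, and define

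$$
\mathcal E=\Big\{\max_l|\hat\psi_l-\mathbb E_{\tilde\theta}\psi_l|>\eta\Big\}\cup\big\{W_1(\tilde\mu_N,\tilde\mu)>\varepsilon\big\}.
$$

Suppose first that the data come from $\bar P=\int P_\theta\,\Pi(d\theta)$. Then the posterior draw and the data jointly follow the hierarchical model. Given $\tilde\theta$, the blocks are i.i.d., and so are the $\tilde x_n$. Apply Hoeffding's inequality to the $\psi_l$ and to a finite net of the 1-Lipschitz functions on $\mathcal K$ that vanish at its center. This gives $\bar P(\mathcal E)\le e^{-\beta N}$ for some $\beta>0$ and all large $N$.

We next compare $P_{\theta_0}$ with $\bar P$. The Kullback–Leibler divergence between two of our truncated normals is continuous in their parameters, which range over a compact set, and it vanishes when the parameters agree. Couple samples from $\mu_0$ and $\mu$ by independent copies of an optimal $W_1$ coupling. There are at most $BN$ observations, so joint convexity of the divergence gives, for each $\tau>0$, a neighborhood $U$ of $\theta_0$ on which $\mathrm{KL}(P_{\theta_0}\|P_\theta)\le\tau N$ for all $N$. Thus

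$$
\mathrm{KL}(P_{\theta_0}\|\bar P)\le\tau N-\log\Pi(U).
$$

Since $\tau$ is arbitrary, this divergence is $o(N)$. Appending the posterior draw to the data does not change it. The binary data-processing inequality now gives

$$
P_{\theta_0}(\mathcal E)\le\frac{\mathrm{KL}(P_{\theta_0}\|\bar P)+\log2}{\beta N}\to0 .
$$

Under $P_{\theta_0}$ we also have $\hat\psi_l\to\mathbb E_{\theta_0}\psi_l$. By (13), $\tilde\theta\notin F$ with probability tending to one, which proves the first two limits. The empirical distribution of the true locations converges to $\mu_0$ in $W_1$, so its $\rho$-distance from $\tilde\mu_N$ tends to zero in probability. Optimal transport between two empirical distributions of $N$ points is attained by a permutation, which gives the third limit. ∎

## Appendix C. Proofs of Theorems 3 and 4

### C.1 Distributions That Need Linearly Many Bands

There is $h>0$ such that, for every sufficiently large even $k$, some simple 3-regular graph on $k$ vertices satisfies $|\partial U|\ge h|U|$ whenever $|U|\le k/2$ (Bollobás, 1988). Here $\partial U$ is the set of edges leaving the vertex set $U$. Take the largest even $k$ with $3k/2\le D$. Assign to the edges $e$ orthonormal vectors $u_e\in\mathbb R^D$ and distinct weights $a_e>0$.

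For $b\in\{\pm1\}^k$, define $\mu^b$ as follows. Choose a vertex $v$ uniformly. Choose signs $\epsilon_e$ on its three edges uniformly, subject to $\prod_{e\ni v}\epsilon_e=b_v$. Return the point $\sum_{e\ni v}\epsilon_ea_eu_e$.

*The product $\prod_vb_v$ is a congruence invariant.* Each $\mu^b$ has mean zero and covariance $\frac2k\sum_ea_e^2u_eu_e^\top$. A congruence between two of them must therefore send each $u_e$ to $\pm u_e$. The third moment along the three edges at $v$ has sign $b_v$. Reversing one $u_e$ changes two of these signs and preserves their product.

*The $B$-band law does not depend on $b$ if $3B<hk/2$.* Condition on the vertices $v_1,\dots,v_N$ of the sample. The retained distances are functions of the signs $\epsilon_{n,e}\epsilon_{n',e}$, where $0<n'-n\le B$ and $e$ is incident to both $v_n$ and $v_{n'}$. It suffices to show that every product of these signs has an expectation independent of $b$.

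Fix such a product. Its expectation is zero unless, for each $n$, the three signs $\epsilon_{n,e}$ occur with exponents of equal parity. In the remaining case, let $O$ be the set of $n$ for which this parity is odd. Let $U_m$ be the set of vertices that occur an odd number of times among the $v_n$ with $n\in O$ and $n\le m$. The expectation is $\prod_{v\in U_N}b_v$.

If $e\in\partial U_m$, the total exponent of the signs $\epsilon_{n,e}$ with $n\le m$ is odd. The product then contains a factor $\epsilon_{n,e}\epsilon_{n',e}$ with $n\le m<n'$. So $e$ is incident to some $v_n$ with $m-B<n\le m$. It follows that $|\partial U_m|\le3B$ for all $m$, and that $\partial U_N=\emptyset$.

The set $U_m$ starts empty and changes by at most one vertex at each step. By expansion, it never reaches size $k/2$. Hence $U_N$ has fewer than $k/2$ vertices and empty boundary, so it is empty. The expectation is $1$ for every $b$.

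Two vectors $b$ with opposite products now prove Theorem 3(1). ∎

### C.2 A Matching Upper Bound

Suppose that $\mu$ and $\mu'$ have the same $(D+2)$-band law. This law determines the affine dimension $r$ of the support, since affine independence can be read from distances. Among the first $m(D+2)$ indices, call the multiples of $D+2$ *free* and the others *anchors*.

Let $\mathcal H$ be the event that every $r+1$ successive anchors are affinely independent. It is determined by the retained distances. It has positive probability, because the anchors can cycle through small neighborhoods of $r+1$ affinely independent points of the support.

All distances among $r+2$ successive anchors are retained. So are the distances from a free point to the $r+1$ anchors before it. On $\mathcal H$, trilateration in dimension $r$ therefore determines every distance from the retained ones. The free points are independent of $\mathcal H$. Hence the full distance matrix of $m$ i.i.d. points has the same law under $\mu$ and $\mu'$, for every $m$.

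Gromov's reconstruction theorem (Gromov, 1999, Chapter 3½) states that these laws determine a complete separable metric probability space with full support, up to measure-preserving isometry. An isometry between subsets of $\mathbb R^D$ extends to $\mathbb R^D$. This proves Theorem 3(2). ∎

### C.3 Landmarks

It suffices to treat $L=D$ and noiseless distances. Draw $z$ uniformly from the unit ball, and then sample from $\mu_z$. The landmarks $x_1,\dots,x_D$ almost surely span an affine hyperplane. Let $R$ be the reflection in it.

The density of $\mu_z$ at a landmark $x_l$ depends on $z$ only through $|x_l-z|=|x_l-Rz|$. Given the landmarks, the distances from a further sample point to them have the same law under $\mu_z$ and $\mu_{Rz}$, because $\nu_{Rz}=R\nu_z$. So on the event $\{|Rz|\le1\}$, the joint law of $z$, the landmarks and the data is invariant under replacing $z$ by $Rz$. This event has positive probability, since it occurs whenever $|z|$ and $|x_1|$ are both less than $1/4$.

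An estimator that is consistent for every $z$ converges in probability to $|z|$ under the joint law. On the event above, it must then also converge to $|Rz|$. But $|Rz|=|z|$ only if the hyperplane contains $0$ or $z$, which has probability zero. This contradiction proves Theorem 4. ∎
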